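# Exact Sampling With Interspike Intervals in Smooth, Positive Analog Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Interspike intervals (ISIs) are analog quantities, and it has been proposed that neurons use them as random samples for inference in graphical models. The processor designed for this code is approximate, averages over a long time window, and relies on Belief Propagation, which is generally biased on graphs with loops. We show that ISI coding does not require any of these compromises. For every model with strictly positive, piecewise smooth factors on a bounded box, on any graph, we construct a network with one neuron per variable whose stationary, duration-weighted ISI distributions are exactly the posterior marginals. Each neuron uses only the last two spikes of itself and of its neighbors, received without delay. With a two-to-one code, the ordinary ISI histograms are exact as well. With one register per input, a single neuron computes the Sum-Product Rule exactly from independent renewal inputs with unknown ISI densities.

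For sufficiently large gain, we bound the relaxation time by that of a local Metropolis sampler, with an overhead independent of the number $n$ of variables. For bounded degrees and log-gradients, approximate tensorization of entropy with a bounded constant gives convergence from any state in time $O(\log n)$. On chains with bounded log-gradients this condition always holds. There, relative errors $\varepsilon$ in all firing hazards change each long-run ISI distribution by $O(\varepsilon\log^2(1/\varepsilon))$, however long the chain is.

## 1 Introduction

The intervals between the spikes of a sensory neuron carry information that its firing rate does not (Reich, Mechler, Purpura, & Victor, 2000; Lundstrom & Fairhall, 2006). Steimer and Douglas (2013) proposed a computational role for such a code. They read each ISI as a sample of an analog variable, and designed a processor whose output ISI distribution approximates a message of the Belief Propagation (BP) algorithm.

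Their work leaves open whether ISI coding can support correct inference in a whole network. Their analysis treats one processor, with independent renewal inputs, in the limit of an infinitely long averaging window. With a finite window the output is in general neither exact nor renewal. On a graph with loops, even exact messages can give wrong marginals. The authors also asked how long inference takes, and whether the errors of imperfect processors accumulate along a chain.

Markov Chain Monte Carlo has no bias on loopy graphs, and exact spiking samplers are known for discrete variables (Buesing, Bill, Nessler, & Maass, 2011; Stewart & Sahani, 2026). ISI coding poses a difficulty of its own, because *the value of a sample is the time it takes to send it*. The neighbors learn a value only when its interval ends, and by then their own values may have changed. A neuron cannot wait for them, since waiting alters the value. It cannot reject a sample either, since every spike counts.

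In this paper we give a firing rule that overcomes this difficulty for all models with strictly positive, piecewise smooth factors on a bounded box. The rule uses a *trace* that combines the last ISI of a neuron with the time elapsed since that ISI ended. The stationary joint law of the traces is the posterior, and at each spike the trace equals the ISI just emitted. No window, normalizing circuit or shared clock is needed. We then transfer mixing properties of classical samplers to the network, with constants that do not depend on its size.

The rest of the introduction fixes notation. Section 2.1 describes the network and states its exactness, and section 2.2 adds inputs that are available only as spike trains. Section 2.3 treats speed and error propagation. Section 3 discusses interpretation, limitations and earlier work. All proofs are in the Materials and Methods (section 4).

### 1.1 Basics of Analog Graphical Models and Their Samplers

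Variables take values in $D=(\alpha,\beta)$, where $0<\alpha<\beta<\infty$ bound the possible ISIs. With the observations absorbed into the factors, the posterior density is

$$\pi(v)\propto f(v):=\prod_c f_c(v_c),\qquad v\in D^n. \tag{1}$$

Its marginals are denoted by $\pi_i$. We call the model *regular* if every factor is strictly positive and continuous on its closed box, and $C^1$ on each closed cell of some finite rectangular grid. On grid lines, derivatives are taken from the right.

Two variables are *neighbors* if they share a factor. The set $B(i)$ consists of $i$ and its neighbors, and $\Delta\ge1$ bounds the number of neighbors. The *drive* of variable $i$ is

$$I_i(v):=\frac1{v_i}-\sum_{c\ni i}\partial_i\log f_c(v_c),\qquad I_{\max}:=\sup_{i,v}|I_i(v)|. \tag{2}$$

It depends only on the variables in $B(i)$ and involves no normalizing constant.

For a factor with incoming messages $\mu_1,\dots,\mu_m$, the Sum-Product Rule of BP gives the outgoing message

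$$SPR(z)\propto\int f(z,\xi)\prod_{k=1}^m\mu_k(\xi_k)\,\mathrm d\xi. \tag{3}$$

For $g\ge0$ write $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Let $\operatorname{Ent}_i$ be the same quantity conditional on all variables except the $i$-th. The posterior satisfies *approximate tensorization of entropy* with constant $C_\pi\ge1$ if

$$\operatorname{Ent}_\pi g\le C_\pi\sum_i\mathbb E_\pi\operatorname{Ent}_i g\qquad\text{for all bounded }g\ge0. \tag{4}$$

This is a standard criterion for fast convergence of the Gibbs sampler (Caputo, Menz, & Tetali, 2015; Caputo & Parisi, 2021). We write $\mathrm{KL}$ for the Kullback-Leibler divergence and $\|\cdot\|_{TV}$ for total variation distance.

## 2 Results

### 2.1 A Spiking Network Whose ISIs Are Posterior Samples

#### 2.1.1 Description of the Network

Fix a gain $L>0$ with $L\ge I_{\max}$. For $\alpha\le a<\beta$ define an ISI density, its survival function and its hazard by

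$$r(a)=\frac{Le^{La}}{e^{L\beta}-e^{L\alpha}},\qquad \sigma(a)=\frac{e^{L\beta}-e^{La}}{e^{L\beta}-e^{L\alpha}},\qquad \lambda(a)=\frac{r(a)}{\sigma(a)}=\frac{L}{e^{L(\beta-a)}-1}. \tag{5}$$

For $a<\alpha$ put $r=\lambda=0$ and $\sigma=1$.

The state of neuron $i$ is $s_i=(x_i,a_i)\in D\times[0,\beta)$. Here $x_i$ is its last ISI and $a_i$ is its *age*, the time since its last spike. A spike replaces $(x_i,a_i)$ by $(a_i,0)$. The *trace* $v_i\in D$ is defined by

$$\sigma(v_i)=\sigma(x_i)\,\sigma(a_i). \tag{6}$$

Just after a spike, the trace equals the ISI that has ended. It always exceeds the age, and between spikes it grows at speed $\dot v_i=\lambda(a_i)/\lambda(v_i)\in[0,1)$. Neuron $i$ fires with hazard

$$h_i=\lambda(a_i)+\dot v_i\,\bigl(L+I_i(v)\bigr). \tag{7}$$

Equations 6 and 7 are the complete model. The hazard vanishes for $a_i<\alpha$ and lies between $\lambda(a_i)$ and $\lambda(a_i)+2L$. Hence all ISIs lie in $D$ almost surely. We denote the right-continuous network state by $S(t)$ and its transition kernel by $P_t$.

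#### 2.1.2 Exactness

Let $t_1<t_2<\cdots$ be the spike times of neuron $i$, and let $y_k=v_i(t_k)$ be the ISI ending at $t_k$. For bounded measurable $g$ put

$$\hat g_i(t):=\frac1t\sum_{0<t_k\le t}y_k\,g\bigl(v(t_k)\bigr). \tag{8}$$

If $g$ is the indicator of a bin for $v_i$, this is the *duration-weighted* ISI histogram.

**Theorem 2.1.** *Let $\pi$ be a regular model on any graph, and let $L\ge I_{\max}$. Let $\rho$ be the law under which $v\sim\pi$ and, given $v$, the ages $a_i$ are independent and uniform on $[0,v_i)$.*

1. *The law $\rho$ is stationary, and the network converges to it in total variation from every initial state.*
2. *In the stationary network, the ISI of neuron $i$ that covers a given time has density $\pi_i$, and $\mathbb E\,\hat g_i(t)=\mathbb E_\pi g$ for every $t>0$.*
3. *From every initial state, $\hat g_i(t)\to\mathbb E_\pi g$ almost surely.*

An observer who inspects the neuron at an arbitrary time sees the duration-weighted distribution. Steimer and Douglas use the ordinary histogram, which counts each ISI once. That histogram can also be made exact.

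**Corollary 2.2.** *In both parts, let $L$ bound the drives of the model that the network runs.*

*(a) Let $\pi$ be regular, and omit the term $1/v_i$ from the drive of one chosen neuron $i$. The ordinary ISI histogram of that neuron converges to $\pi_i$.*

*(b) Let $\pi^*$ be a regular model on $(0,(\beta-\alpha)/2)^n$. Put $b=(\alpha+\beta)/2$, and let an ISI $y$ stand for the value $|y-b|$. Run the network for*

$$\pi(v)=\pi^*\bigl(|v_1-b|,\dots,|v_n-b|\bigr)\prod_i\frac{v_i}{2b}.$$

*For all neurons simultaneously, the ordinary histogram of the values emitted by neuron $i$ converges to $\pi_i^*$. Every neuron fires at mean rate $1/b$, whatever $\pi^*$ is.*

The code in part (b) is purely temporal, since the mean rates carry no information about the posterior.

### 2.2 Exact Sum-Product Computation From Input Spike Trains

In the processor of Steimer and Douglas, the incoming messages are known only through their spikes. Suppose accordingly that there are $m$ independent renewal input lines. Their ISI densities $\mu_k$ on $D$ are bounded and piecewise continuous, but otherwise unknown. The target is

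$$\pi(v,\xi)\propto f(v,\xi)\prod_{k=1}^m\mu_k(\xi_k),\qquad f\text{ regular}.$$

Give line $k$ a register $\xi_k$. When the line completes an ISI $y$, let $\xi'$ be $\xi$ with its $k$-th entry replaced by $y$. The register accepts $y$ with probability $\min\{1,f(v,\xi')/f(v,\xi)\}$. This is an independence Metropolis step (Tierney, 1994), and it does not use $\mu_k$. The neurons follow equation 7, with drives evaluated at the current $(v,\xi)$.

**Theorem 2.3.** *Under these assumptions, let $L$ bound all drives. From every initial state, the law of $(v,\xi)$ converges to $\pi$ in total variation, and $\hat g_i(t)\to\mathbb E_\pi g$ almost surely. In particular, the ordinary ISI histogram of a single neuron with drive $-\partial_z\log f(z,\xi)$, evaluated at its trace $z$, converges to $SPR(z)$ in equation 3.*

Thus one stored number per input replaces the averaging window and removes its bias. The output is in general not renewal, so larger graphs must be assembled as in section 2.1 and not by cascading such neurons.

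### 2.3 Speed of Inference and Error Propagation

We return to the network of section 2.1, without input lines.

#### 2.3.1 Comparison With a Metropolis Sampler

Consider the sampler in which each variable, at rate one, proposes a uniform increment in $(-1/L,1/L)$ and accepts it by the Metropolis rule for $\pi$. Let $\tau_M$ be its inverse spectral gap.

**Theorem 2.4.** *There is an absolute constant $C_0$ with the following property. Let $\pi$ be regular, and suppose that*

$$L\ge\max\Bigl\{\frac8{\beta-\alpha},\ I_{\max}\sqrt{8(\Delta+1)\beta/\alpha}\Bigr\}. \tag{9}$$

*Put $\tau=C_0\Delta^2\beta\,(\tau_M+L^2\beta^2)$. Then for all $F\in L^2(\rho)$,*

$$\operatorname{Var}_\rho(P_tF)\le2e^{-t/\tau}\operatorname{Var}_\rho F. \tag{10}$$

*In the stationary network, for $|g|\le1$ and $t\ge\beta$,*

$$\mathbb E\bigl(\hat g_i(t)-\mathbb E_\pi g\bigr)^2\le\tau/t. \tag{11}$$

The number of variables enters only through $\tau_M$. No convexity or weak coupling is assumed, since condition 9 can be met for every regular model by raising the gain.

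#### 2.3.2 Arbitrary Initial States and Imperfect Neurons

Call a network *$\varepsilon$-imperfect* if its hazards are $(1+\varepsilon_i(t))\,h_i$ with $|\varepsilon_i(t)|\le\varepsilon\le\frac12$. The errors may be systematic and may depend on the entire past of the network. For example, different neurons may hold inconsistent copies of a shared factor. If $L\ge2I_{\max}$, drive errors of size $\delta\le L/4$ give $\varepsilon\le2\delta/L$.

**Theorem 2.5.** *Let $\pi$ be regular and satisfy inequality 4, and let $L\ge I_{\max}$. There are $T$ and $K$, depending only on $\alpha,\beta,L,\Delta$, such that the following holds. For every $\varepsilon$-imperfect network, every initial state and all $t\ge T$, the law $\nu_t$ of $S(t)$ satisfies*

$$\frac1n\mathrm{KL}(\nu_t\|\rho)\le K\bigl(e^{-t/(KC_\pi)}+C_\pi\varepsilon^2\bigr). \tag{12}$$

*The laws $\nu_{t,i}$ of the traces satisfy*

$$\sum_i\|\nu_{t,i}-\pi_i\|_{TV}^2\le\frac{C_\pi}2\,\mathrm{KL}(\nu_t\|\rho). \tag{13}$$

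For $\varepsilon=0$, Pinsker's inequality shows that the whole network is within total variation $\delta$ of equilibrium after time $O(C_\pi\log(2n/\delta))$.

Steimer and Douglas raised the question of error propagation for a chain, such as a hidden Markov model. We call a model a *chain* if every factor depends on one variable or on two consecutive variables. In this case we obtain a bound for every single neuron, with no mixing assumption.

**Theorem 2.6.** *Let $\pi$ be a regular chain of any length, and let $L\ge I_{\max}$. There is a constant $K$, depending only on $\alpha,\beta,L$, such that inequality 4 holds with $C_\pi\le K$. Moreover, in an $\varepsilon$-imperfect network with any initial state, let $Y_i(t)$ be the ISI of neuron $i$ that covers time $t$. Then for all $t\ge0$,*

$$\max_i\bigl\|\operatorname{Law}(Y_i(t))-\pi_i\bigr\|_{TV}\le K\bigl(e^{-t/K}+\varepsilon\log^2(1/\varepsilon)\bigr), \tag{14}$$

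*where the last term is zero for $\varepsilon=0$.*

## 3 Discussion

For regular models, ISI coding supports exact inference on arbitrary graphs with a memory of two spikes per neuron. Waiting longer reduces only the initial transient and the sampling variance. There is no residual bias to trade against memory.

### 3.1 Neurobiological Interpretation

By equation 6, the signal that a neuron must deliver to its targets is $\sigma(x)\sigma(a)$. It is a waveform of fixed shape $\sigma(a)$, restarted by each spike, whose amplitude $\sigma(x)$ is larger after a short ISI. A dependence of spike efficacy on the preceding ISI, of this sign, has been observed in the retinothalamic pathway (Usrey, Reppas, & Reid, 1998).

At distances much greater than $1/L$ from the ends of $D$, the model is approximately

$$e^{Lv}=e^{Lx}+e^{La},\qquad h=(L+I)\,e^{L(a-v)}.$$

This describes a neuron with a ramping potential $a$, exponential escape noise and a moving threshold $v$. The threshold rises as the potential approaches it, and is reset to the potential at which the neuron fired. Synaptic input controls the prefactor of the hazard. These correspondences are qualitative, and we have not derived the rule from a biophysical model.

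### 3.2 Model Predictions and Limitations

Under the code of Theorem 2.1, the firing rate of neuron $i$ is $\mathbb E_\pi[1/v_i]$, and it is the duration-weighted histogram that should be compared with a posterior. Consecutive ISIs are in general dependent. For a neuron with zero drive, away from the ends of $D$, their difference is approximately logistic with scale $1/L$ (see equation 25).

The network is a sampler and does not pass BP messages. Our bounds give no fast convergence when the classical samplers are slow, which can happen even on trees. Exactness assumes instantaneous transmission and excludes hard constraints. The constants are far from practical: $C_0$ is large, and $K$ grows rapidly with the local parameters. The speed theorems therefore describe scaling with network size and do not predict reaction times.

### 3.3 Comparison With Other Spike-Based Inference Approaches

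Exact spiking samplers were obtained for binary variables by Buesing et al. (2011), and for discrete graphical models by Pecevski, Buesing, and Maass (2011). Stewart and Sahani (2026) generalized the construction to count distributions with downward-closed support. Their convergence bound uses a global minorization, which deteriorates with the total activity of the network. Analog variables have usually been represented by membrane potentials, rates or filtered population activity (Savin & Denève, 2014; Masset et al., 2022; see Haefner et al., 2024, for a review). To our knowledge, no earlier network has ISIs that are exact samples from the marginals of an analog model with loops.

Our network is a piecewise deterministic Markov process (Davis, 1984). The idea of balancing a flow by event rates built from the log-gradient is familiar from the Zig-Zag sampler (Bierkens, Fearnhead, & Roberts, 2019). There, however, the intervals between events are not samples, and recovering the position requires the whole event history. Quantitative $L^2$ bounds for such samplers have been proved by hypocoercivity (Andrieu, Durmus, Nüsken, & Roussel, 2021; Lu & Wang, 2022), while entropy decay is more delicate (Monmarché & Wang, 2026).

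Our speed proofs use local changes of measure that erase the initial state of one neuron. They yield analogues of the reverse Poincaré and reverse log-Sobolev inequalities for diffusions (Bakry, Gentil, & Ledoux, 2014).

## 4 Materials and Methods

Each subsection gives the main argument first and then the lemmas that it needs. We write $\mathbb P_s$ for the law of the network started at $s$. A neuron fires at most $N_T:=T/\alpha+1$ times in a period of length $T$. We repeatedly use the variational formula

$$\mathrm{KL}(\nu\|\rho)=\sup_{g\text{ bounded}}\Bigl\{\int g\,\mathrm d\nu-\log\int e^g\,\mathrm d\rho\Bigr\}. \tag{15}$$

### 4.1 Derivation of the Stationary Law

*Proof of Theorem 2.1.* **The density.** Put

$$\phi(v)=\frac{\pi(v)}{\prod_iv_i\,r(v_i)},\qquad \rho(s)=\phi(v)\prod_ir(x_i)\sigma(a_i), \tag{16}$$

where $v$ is the vector of traces of $s$. For fixed $a_i$, the map $x_i\mapsto v_i$ is a diffeomorphism from $D$ onto $(\max\{a_i,\alpha\},\beta)$. By equation 6,

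$$r(v_i)\,\mathrm dv_i=\sigma(a_i)\,r(x_i)\,\mathrm dx_i. \tag{17}$$

In the coordinates $(v,a)$, the density 16 is therefore $\pi(v)\prod_i\mathbf 1\{a_i<v_i\}/v_i$. This is the law named in the theorem.

**Two balance identities.** Since $r'/r=L$, we have $\partial_i\log\phi=-(L+I_i)$. Hence

$$\partial_{a_i}\rho=-\bigl[\lambda(a_i)+\dot v_i(L+I_i)\bigr]\rho=-h_i\rho. \tag{18}$$

Between spikes each trace crosses each grid line at most once, so piecewise smoothness suffices for integrating this identity. The function $h_i\rho$ is bounded. For almost every $y\in D$, equations 17 and 18 give

$$\begin{aligned}\int_D(h_i\rho)\bigl((x_i,y),s_{-i}\bigr)\,\mathrm dx_i&=-\partial_y\int_y^\beta\phi(v)\,r(v_i)\,\mathrm dv_i\ \prod_{j\ne i}r(x_j)\sigma(a_j)\\&=\rho\bigl((y,0),s_{-i}\bigr).\end{aligned} \tag{19}$$

**Invariance.** Let $s+t$ be the state with all ages increased by $t$. Let $U_t$ be the transition kernel restricted to paths without spikes. By equation 18, it sends $s$ to $s+t$ with probability $\rho(s+t)/\rho(s)$, read as zero if an age reaches $\beta$. Thus $\rho U_t$ is the restriction of $\rho$ to $\{\min_ia_i\ge t\}$.

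Let $J$ be the kernel that sends $s$, with weight $h_i(s)$, to the state after a spike of neuron $i$. By equation 19, $\rho J$ has density $\rho$ on each face $\{a_i=0\}$. Hence $\int_0^t\rho JU_u\,\mathrm du$ is the restriction of $\rho$ to $\{\min_ia_i<t\}$. Adding the two parts gives

$$\rho=\rho U_t+\int_0^t\rho JU_u\,\mathrm du.$$

Let $P_t^{(k)}$ be the transition kernel restricted to paths with at most $k$ spikes. Decomposing at the last spike gives

$$P_t^{(k+1)}=U_t+\int_0^tP_{t-u}^{(k)}JU_u\,\mathrm du.$$

By induction, $\rho P_t^{(k)}\le\rho$ for all $k$ and $t$. Thus $\rho P_t\le\rho$. Both are probability measures, so they are equal.

**Convergence.** A neuron with constant drive $-L$ is a renewal process with ISI density $r$. Let $\rho_r$ be its stationary law. Lemmas 4.1 and 4.2 give $T$ and $M_1$, depending only on $\alpha,\beta,L$, such that

$$(2M_1)^{-n}\rho_r^{\otimes n}\le P_T(s,\cdot)\le(2M_1)^n\rho_r^{\otimes n}\qquad\text{for all }s. \tag{20}$$

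The lower bound is Doeblin's condition. It proves part 1 and shows that the stationary process is ergodic.

**Spike statistics.** Integrate the density of $\rho J$ on the face $\{a_i=0\}$ over the other ages at fixed traces. This shows that spikes of neuron $i$ that leave the traces in $\mathrm dv$ occur at the stationary rate

$$\frac{\pi(v)}{v_i}\,\mathrm dv. \tag{21}$$

Such a spike ends an ISI of length $v_i$, which proves part 2. The ergodic theorem gives part 3 for the stationary process. The event in part 3 is invariant under time shifts, so part 1 extends it to every initial state. □

*Proof of Corollary 2.2.* Taking $g(v)=\mathbf 1\{v_i\in A\}/v_i$ in Theorem 2.1 shows that the ordinary histogram converges to the density proportional to $\pi_i(y)/y$. In (a) the network runs the model proportional to $v_i\pi(v)$, so this density is the original $\pi_i$.

In (b) the weights $(b\pm z)/(2b)$ of the two ISIs that stand for $z$ sum to one. Hence $\pi$ is a regular probability density, and $\pi_i(y)/y=\pi_i^*(|y-b|)/(2b)$. Both claims follow from equation 21. □

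*Proof of Theorem 2.3.* Add the registers and the ages $u_k$ of the input lines to the state. Let $\sigma_k$ and $\bar\mu_k$ be the survival function and mean of $\mu_k$. Define $\rho$ by equation 16 with $\pi(v,\xi)$ in place of $\pi(v)$, multiplied by $\prod_k\sigma_k(u_k)/\bar\mu_k$. Where $\rho>0$, the probability of no spike is again $\rho(s+t)/\rho(s)$. Equation 19 is unchanged.

Line $k$ has hazard $\mu_k/\sigma_k$. Under $\rho$ it fires at rate $1/\bar\mu_k$, and the completed ISI has density $\mu_k$ independently of the remaining coordinates. Given the other coordinates, $\xi_k$ has density proportional to $f\mu_k$, which the Metropolis step preserves. So $\rho J$ also has density $\rho$ on the face $\{u_k=0\}$. Invariance follows as before.

For convergence, condition on the input trains and on the uniform variables used for acceptance. With probability bounded below, all such variables used up to time $T$ are smaller than $\min f/\max f$. Every register then holds the last ISI of its line. Conditionally, Lemma 4.1 bounds the law of the neurons below by $M_1^{-n}$ times that of independent renewal neurons. For large $T$, Lemma 4.2 applied to all $n+m$ renewal processes gives Doeblin's condition.

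The statements about ISIs follow as in Theorem 2.1 and Corollary 2.2(a). □

For $\iota\in\{-L,0\}$, let $\mathbb P_s^\iota$ be the law of independent neurons with constant drive $\iota$. Let $h_j^\iota$ be their hazards, and $p_T^\iota$ the transition kernel of one such neuron.

**Lemma 4.1.** *Let $h_j$ be given by equation 7, with any predictable drives in $[-L,L]$. Put*

$$\ell_j=\prod_{\text{spikes of }j\text{ in }(0,T]}\frac{h_j}{h_j^\iota}\ \exp\Bigl(-\int_0^T(h_j-h_j^\iota)\,\mathrm dt\Bigr), \tag{22}$$

*with hazards evaluated just before each spike. Then $M_1^{-1}\le\ell_j\le M_1$, where $M_1=e^{2LT}(2e^{L(\beta-\alpha)})^{N_T}$. For every set $A$, the product $\prod_{j\in A}\ell_j$ is the density, with respect to $\mathbb P_s^\iota$, of the process in which the neurons in $A$ use $h_j$ and the others use $h_j^\iota$. In particular, it has mean one.*

*Proof.* We have $|h_j-h_j^\iota|\le2L$. For any drive $I\in[-L,L]$, the hazard is $\lambda(a_j)$ times

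$$1+\frac{L+I}{\lambda(v_j)}\in\bigl[1,\,2e^{L(\beta-\alpha)}\bigr].$$

This proves the bounds. The rest is the change-of-intensity formula for point processes (Brémaud, 1981, chapter VI). It applies because the likelihood process is bounded and hence a true martingale. □

**Lemma 4.2.** *Let $\mu$ be a bounded, piecewise continuous ISI density on $D$, with survival function $\sigma_\mu$ and mean $\bar\mu$. Put $\rho_\mu(x,a)=\mu(x)\sigma_\mu(a)/\bar\mu$. For all sufficiently large $T$, uniformly in the initial state, the last ISI and age of the renewal process at time $T$ have a law between $\frac12\rho_\mu$ and $2\rho_\mu$.*

*Proof.* Let $t_1\le\beta$ be the first spike time, and let $u=\sum_{k\ge1}\mu^{*k}$. For $T>3\beta$ the law in question has density

$$\mu(x)\sigma_\mu(a)\,\mathbb E\,u(T-a-x-t_1).$$

Since $\mu$ is directly Riemann integrable, the renewal density theorem gives $u(t)\to1/\bar\mu$ (Feller, 1971, section XI.3). The argument of $u$ is at least $T-3\beta$, so the convergence is uniform. □

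### 4.2 Derivation of the Relaxation Time

Partition the neurons into at most $\chi:=\Delta^2+1$ *classes*, such that the sets $B(i)$ within a class are disjoint. Greedy coloring achieves this, because at most $\Delta^2$ other neurons lie within distance two of any neuron.

*Proof of Theorem 2.4.* **An auxiliary chain.** Use the traces and the phases $\theta_i=a_i/v_i$ as coordinates. Then $\rho$ is the product of $\pi$ and the uniform law on $[0,1)^n$. Let $v$ follow the Metropolis sampler. Independently, let each phase take uniform steps of size at most $\delta=1/(L\beta)$ at rate one, rejecting steps that leave $[0,1)$.

Each phase walk has inverse spectral gap $O(\delta^{-2})$. To see this, cut $[0,1)$ into $\lceil2/\delta\rceil$ equal cells, connect two points through uniform points of the intermediate cells, and apply Cauchy-Schwarz. The product chain therefore satisfies

$$\operatorname{Var}_\rho G\le\frac{\tau'}2\sum_i\iint\rho(\mathrm ds)R_i(s,\mathrm ds')\bigl(G(s)-G(s')\bigr)^2, \tag{23}$$

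with $\tau'=\tau_M+O(L^2\beta^2)$. Here $R_i$ is a $\rho$-reversible kernel of total mass two. It changes only neuron $i$, and moves its trace and its age by at most $1/L$ each.

**Bounding the increments.** Put $T=3\beta$ and $G=P_TF$ for bounded $F$. Consider a move $s\to s'$ of $R_i$. Let $\zeta_i$ be the normalized minimum of $p_T^0(s_i,\cdot)$ and $p_T^0(s_i',\cdot)$. By Lemma 4.4 it is at most $w:=e^{19}$ times either law.

Let $Z_i$ be the variable of Lemma 4.3 for $\iota=0$ and this $\zeta_i$, and put

$$d(s,s')=\mathbb E_s\bigl[(Z_i-1)F(S(T))\bigr].$$

Lemma 4.3(b) gives $G(s)+d(s,s')=G(s')+d(s',s)$. Hence

$$\bigl(G(s)-G(s')\bigr)^2\le2d(s,s')^2+2d(s',s)^2.$$

Fix $s$ and choose one move $s\to s^{(i)}$ for each $i$. By Lemma 4.3(a) and (c), the variables $Z_i-1$ within a class are centered and orthogonal, with second moments at most $2w^2$. Bessel's inequality gives

$$\sum_id(s,s^{(i)})^2\le2w^2\chi\operatorname{Var}_sF(S(T)).$$

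Insert these bounds into inequality 23 and use the reversibility of $R_i$. With $k=8w^2\chi\tau'$ we obtain

$$\operatorname{Var}_\rho G\le k\int\operatorname{Var}_sF(S(T))\,\rho(\mathrm ds)=k\bigl(\operatorname{Var}_\rho F-\operatorname{Var}_\rho G\bigr).$$

Thus $P_T$ contracts variances by the factor $k/(k+1)$. Iteration proves inequality 10, which extends to $L^2(\rho)$ by density.

**Histograms.** Split $(0,t]$ into $\lfloor t/\beta\rfloor$ equal blocks. Each contributes at most $3\beta$ in absolute value to the sum in equation 8. By the Markov property and inequality 10, contributions $j\ge1$ blocks apart have covariance at most $9\sqrt2\,\beta^2e^{-(j-1)\beta/(2\tau)}$. Summing gives $\operatorname{Var}\hat g_i(t)=O(\tau/t)$. The estimator is unbiased, so enlarging $C_0$ proves inequality 11. □

The following lemma is the source of the independence of $n$. Its change of measure disconnects the inputs of the neurons in $B(i)$ and steers neuron $i$ to a prescribed final law.

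**Lemma 4.3.** *Fix $T$, $\iota$ and $s$, and let $\ell_j$ be the factors 22 for the drives 2. For each $i$, let $\zeta_i$ be a probability measure with a density $w_i\le w$ with respect to $p_T^\iota(s_i,\cdot)$. Put*

$$Z_i=w_i(S_i(T))\prod_{j\in B(i)}\ell_j^{-1}.$$

*(a) For every nonempty subset $A$ of a class, $\mathbb E_s\prod_{i\in A}(Z_i-1)=0$.*

*(b) For fixed $\zeta_i$ and bounded $F$, the quantity $\mathbb E_s[Z_iF(S(T))]$ does not depend on $s_i$.*

*(c) If $\iota=0$, $T=3\beta$ and condition 9 holds, then $\mathbb E_sZ_i^2\le2w^2$.*

*Proof.* Put $B=\bigcup_{i\in A}B(i)$. This union is disjoint, so Lemma 4.1 gives

$$\mathbb E_s\prod_{i\in A}Z_i=\mathbb E_s^\iota\Bigl[\prod_{j\notin B}\ell_j\prod_{i\in A}w_i(S_i(T))\Bigr].$$

For $j\notin B$, the factor $\ell_j$ involves no neuron of $A$. The neurons are independent under $\mathbb P_s^\iota$. The expectation therefore factorizes into terms equal to one. Since this holds for every subset of the class, expanding the product proves (a).

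In the same way,

$$\mathbb E_s[Z_iF(S(T))]=\mathbb E_s^\iota\Bigl[\prod_{j\notin B(i)}\ell_j\int F(z,S_{-i}(T))\,\zeta_i(\mathrm dz)\Bigr].$$

The right side does not involve $s_i$, which proves (b).

For (c), put $\eta=I_{\max}/L$. The ratio $h_j/h_j^0=1+I_j/(\lambda(v_j)+L)$ lies in $[1-\eta,1+\eta]$. Let $\ell_j'$ be the factor 22 for the drive $-I_j$. The exponentials cancel in $\ell_j\ell_j'$, so $\ell_j\ell_j'\ge(1-\eta^2)^{N_T}$. Therefore

$$\begin{aligned}\mathbb E_sZ_i^2&\le w^2\,\mathbb E_s^0\Bigl[\prod_{j\notin B(i)}\ell_j\prod_{j\in B(i)}\ell_j^{-1}\Bigr]\\&\le w^2(1-\eta^2)^{-N_T(\Delta+1)}\,\mathbb E_s^0\Bigl[\prod_{j\notin B(i)}\ell_j\prod_{j\in B(i)}\ell_j'\Bigr].\end{aligned}$$

The last expectation is one by Lemma 4.1. Since $N_T\le4\beta/\alpha$, condition 9 gives $\eta^2N_T(\Delta+1)\le\frac12$. Bernoulli's inequality completes the proof. □

**Lemma 4.4.** *Suppose $L(\beta-\alpha)\ge8$. If two states of a neuron differ by at most $1/L$ in trace and in age, their laws under $p_{3\beta}^0$ have a common part of mass at least $e^{-19}$.*

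*Proof.* Rescale time so that $L=1$. Start with trace $v$ and age $a$, and let $v_y$ be the trace at age $y\ge a$ if no spike has occurred. By equation 6,

$$\sigma(v)-\sigma(v_y)=\sigma(x)\bigl(\sigma(a)-\sigma(y)\bigr)\le1-\sigma(y).$$

Hence $e^{v_y}\le e^v+e^y$. The age $Y$ at the first spike satisfies

$$\mathbb P(Y>y)=\frac{\sigma(y)}{\sigma(a)}\,e^{v-v_y},\qquad a\le y<\beta. \tag{24}$$

Since $v_y\ge y$, we have $\mathbb P(Y>v+1)\le e^{-1}$. Since $\sigma(v-1)\ge1-e^{-1}$, we have $\mathbb P(Y>v-1)\ge(1-e^{-1})/(1+e^{-1})$. Thus $\mathbb P(|Y-v|\le1)\ge0.09$.

After an ISI $x$, differentiation of equation 24 gives the density of the next ISI $y\in D$:

$$q(x,y)=\frac{e^{x+y-2v_y}}{1-e^{\alpha-\beta}}\ge\frac{e^{x+y}}{(e^x+e^y)^2}\ge\frac14e^{-|x-y|}. \tag{25}$$

Let $(v,a)$ be the trace and age of one of the two states. From either state, with probability at least $0.09$, the first ISI is within $2$ of $v$ and the first spike time $t_1$ is within $3$ of $v-a$. Choose $z\in[\alpha+4,\beta-4]$ with $|z-v|\le4$. Consider second and third spike times in

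$$\Gamma=\bigl\{(t_2,t_3):\ |t_2-(v-a)-z|<1,\ |t_3-t_2-z|<1\bigr\}.$$

The second and third ISIs then lie in $D$, and differ from their predecessors by at most $10$ and $5$. Also $t_3<3\beta$. By equation 25, from either state $(t_2,t_3)$ has density at least $0.09\,e^{-15}/16$ on $\Gamma$, which has area $4$.

We can therefore couple the two neurons so that $(t_2,t_3)$ agree with probability at least $e^{-19}$. On this event their states agree at $t_3$, and we keep them equal afterwards. □

### 4.3 Entropy Decay and the Effect of Hazard Errors

From now on, $T$ and $M_1$ are as in equation 20, and $M=2M_1^{\Delta+1}$. Norms refer to $\rho$. Put

$$\kappa=12\chi M^3C_\pi,\qquad p=\frac{2(1+\kappa)}{2+\kappa}\in(1,2).$$

*Proof of Theorem 2.5.* Condition on the past up to time $t$. On $(t,t+T]$, the divergence of the imperfect network from the exact one is

$$\mathbb E\sum_i\Bigl[\sum_{\text{spikes of }i}\log(1+\varepsilon_i)-\int\varepsilon_ih_i\Bigr]=\mathbb E\sum_i\sum_{\text{spikes of }i}\Bigl[\log(1+\varepsilon_i)-\frac{\varepsilon_i}{1+\varepsilon_i}\Bigr]\le2nN_T\varepsilon^2.$$

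Here expectations refer to the imperfect network, whose intensities are $(1+\varepsilon_i)h_i$.

Let $F=e^{g/p}$ with $g$ bounded. Two applications of formula 15 give

$$\begin{aligned}\int\log F\,\mathrm d\nu_{t+T}&\le\int\log P_TF\,\mathrm d\nu_t+2nN_T\varepsilon^2\\&\le\tfrac12\mathrm{KL}(\nu_t\|\rho)+\log\|P_TF\|_2+2nN_T\varepsilon^2.\end{aligned}$$

Lemma 4.5 states that $\|P_TF\|_2\le\|F\|_p$. Multiplying by $p$ and optimizing over $g$ gives

$$\mathrm{KL}(\nu_{t+T}\|\rho)\le\Bigl(1-\frac1{2+\kappa}\Bigr)\mathrm{KL}(\nu_t\|\rho)+4nN_T\varepsilon^2. \tag{26}$$

Equation 20 and invariance imply $P_t(s,\cdot)\le(2M_1)^{2n}\rho$ for $t\ge T$. For $t\in[T,2T]$ it follows that

$$\mathrm{KL}(\nu_t\|\rho)\le\mathrm{KL}(\nu_t\|P_t(s,\cdot))+2n\log(2M_1)\le4nN_T\varepsilon^2+2n\log(2M_1).$$

Iterating inequality 26 from this bound proves inequality 12.

For inequality 13, take $g=\sum_iu_i\mathbf 1\{v_i\in A_i\}$. Changing $v_i$ changes $g$ by at most $|u_i|$, so

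$$\mathbb E_\pi\operatorname{Ent}_ie^{zg}\le\frac{z^2u_i^2}8\,\mathbb E_\pi e^{zg}.$$

Inequality 4 and Herbst's argument (Boucheron, Lugosi, & Massart, 2013, section 6.1) give $\log\mathbb E_\pi e^{g-\mathbb E_\pi g}\le C_\pi\sum_iu_i^2/8$. Choose $A_i$ to attain the total variation distance $\delta_i$ of the $i$-th marginal, and put $u_i=4\delta_i/C_\pi$. Formula 15 yields $2\sum_i\delta_i^2/C_\pi\le\mathrm{KL}(\nu_t\|\rho)$. □

**Lemma 4.5.** *Under the assumptions of Theorem 2.5, $\|P_TF\|_2\le\|F\|_p$ whenever $\log F$ is bounded.*

*Proof.* Put $G=P_TF$ and normalize so that $\|G\|_2=1$. Let $\mathbb P_s^F$ have density $F(S(T))/G(s)$ with respect to $\mathbb P_s$, and put $H(s)=\mathrm{KL}(\mathbb P_s^F\|\mathbb P_s)$.

**Sensitivity to single neurons.** Apply Lemma 4.3 with $\iota=-L$ and $\zeta_i=\rho_r$. Lemmas 4.1 and 4.2 give $M^{-1}\le Z_i\le M$. The function $G_i(s)=\mathbb E_s[Z_iF(S(T))]$ does not depend on $s_i$, and $G_i/G\ge1/M$.

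Within a class $A$, the variables $Y_i=Z_i-1$ form a bounded multiplicative system, so we can argue as Azuma (1967) does. Convexity gives $e^{uY_i}\le\cosh(uM)+(Y_i/M)\sinh(uM)$. Multiplying these inequalities and using Lemma 4.3(a) gives

$$\mathbb E_s\exp\Bigl(\sum_{i\in A}u_iY_i\Bigr)\le\exp\Bigl(\frac{M^2}2\sum_{i\in A}u_i^2\Bigr).$$

The mean of $Y_i$ under $\mathbb P_s^F$ is $G_i/G-1$. Apply formula 15, optimize over the $u_i$, and sum over the classes. This gives

$$\sum_i(G_i/G-1)^2\le2\chi M^2H. \tag{27}$$

**The entropy of $G^2$.** In trace and phase coordinates, $\rho$ is the product of $\pi$ and $n$ uniform laws. Entropy is subadditive over products. The mean conditional entropy in $v_i$, or in $\theta_i$, is at most that in the pair $s_i$. Hence $\rho$ satisfies inequality 4 with constant $2C_\pi$, with the $s_i$ as variables.

Since $G_i$ does not depend on $s_i$,

$$\mathbb E_\rho\operatorname{Ent}_i(G^2)\le\mathbb E_\rho\bigl[G^2\log(G^2/G_i^2)-G^2+G_i^2\bigr].$$

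For $u\ge1/M$, the bound $\log u\ge1-1/u$ gives $u^2-1-2\log u\le3M(u-1)^2$. Use this with $u=G_i/G$, and then apply inequality 27. We obtain

$$H_0:=\operatorname{Ent}_\rho(G^2)\le\kappa H_1,\qquad H_1:=\mathbb E_\rho[G^2H]. \tag{28}$$

**The norm inequality.** The last step uses the duality between entropy inequalities and norm inequalities (see Carlen & Cordero-Erausquin, 2009). Define the probability measure

$$\gamma(\mathrm ds,\mathrm ds')=G(s)F(s')\,\rho(\mathrm ds)P_T(s,\mathrm ds').$$

Its divergence from $\rho(\mathrm ds)P_T(s,\mathrm ds')$ is $H_0+H_1$, and $\int\log F(s')\,\mathrm d\gamma=H_1+H_0/2$. Apply formula 15 with $g=p\log F(s')$ and use $\rho P_T=\rho$. The result is

$$p\log\|F\|_p\ge(p-1)H_1-(1-p/2)H_0=\frac{\kappa H_1-H_0}{2+\kappa}.$$

This is nonnegative by inequality 28. □

### 4.4 Error Propagation in Chains

*Proof of Theorem 2.6.* The bound on $C_\pi$ is Lemma 4.6. We combine it with a standard argument on the finite speed of propagation (see Martinelli, 1999). Constants depend only on $\alpha,\beta,L$. By enlarging $K$, we may assume $t\ge T$.

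Fix $i$ and $u\in[T,t]$. Put $u'=u+\beta$ and $m=\lceil2e^2Lu'\rceil$. Let $\Lambda$ consist of the neurons within distance $m$ of $i$. Independently of the network, draw the variables outside $\Lambda$ from $\pi$ and freeze them. The conditional model on $\Lambda$ is a regular chain whose drives are bounded by $L$. Start its exact network at time $t-u$, from the current state of the imperfect network.

By Theorem 2.5, Lemma 4.6 and Pinsker's inequality, this auxiliary network is within $K\sqrt{|\Lambda|}\,e^{-u/K}$ of equilibrium at time $t$. Averaging its equilibrium marginal over the frozen variables gives $\pi_i$. By Theorem 2.1, its ISI covering time $t$ therefore has a law within the same distance of $\pi_i$.

Couple the two networks on $[t-u,t+\beta]$ so that corresponding neurons fire together at the smaller of their two hazards. Call a neuron *broken* from its first unshared spike onward. Neurons outside $\Lambda$ count as broken from the start. The rate at which an unbroken neuron $j$ breaks can be split into two parts:

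- a spontaneous part, at most $\varepsilon h_j$;
- an induced part, at most $2L$, which is present only if a neighbor is broken.

The spontaneous rate is at most $2\varepsilon$ times the firing intensity of the imperfect neuron. The probability of any spontaneous break is therefore at most $2\varepsilon|\Lambda|N_{u'}$.

Without spontaneous breaks, neuron $i$ can break only after at least $m$ successive induced breaks that lead inward from one end of $\Lambda$. This has probability at most $2(2Lu')^m/m!\le2e^{-m}$.

If $i$ is unbroken at time $t+\beta$, the two covering ISIs agree. Since $|\Lambda|=O(u)$, the three bounds together give

$$\|\operatorname{Law}(Y_i(t))-\pi_i\|_{TV}\le K'\bigl(e^{-u/K'}+\varepsilon u^2\bigr).$$

Choosing $u=\min\{t,\ T+K'\log(1/\varepsilon)\}$ proves inequality 14. □

The last lemma follows the recursive method of Cesi (2001) and Dai Pra, Paganoni, and Posta (2002). We include the proof to cover our inhomogeneous, continuous setting.

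**Lemma 4.6.** *A regular chain with $I_{\max}\le L$ satisfies inequality 4 with a constant that depends only on $\alpha,\beta,L$.*

*Proof.* By equation 2, changing one coordinate changes $\pi$ by a factor of at most $Q=e^{(L+1/\alpha)(\beta-\alpha)}$. Consider an interval of sites, conditioned on arbitrary outside values. It is a Markov chain. Its transition densities and one-site marginals are averages of full conditionals, so they lie in $[1/Q,Q]$ relative to the uniform law on $D$.

Remove a gap of $k$ consecutive sites, and let $X$ and $Y$ be the variables to its left and right. Apply Doeblin's contraction over $k$ steps, and the density bounds in the last step. This shows that the density $\psi$ of $(X,Y)$, relative to the product of its marginals, satisfies

$$|\psi-1|\le\delta_k:=Q^2(1-1/Q)^k.$$

Let $\mathbb Eg=1$, $g_1=\mathbb E[g|X]$ and $g_2=\mathbb E[g|Y]$. Formula 15 gives

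$$\operatorname{Ent}g_1+\operatorname{Ent}g_2=\mathbb E[g\log(g_1g_2)]\le\operatorname{Ent}g+\log\mathbb E[g_1g_2].$$

The difference $\mathbb E[g_1g_2]-1$ is the integral of $(\psi-1)(g_1-1)(g_2-1)$ against the product of the marginals. By Pinsker's inequality it is at most $\delta_k(\mathbb E|g-1|)^2\le2\delta_k\operatorname{Ent}g$. Consequently,

$$(1-2\delta_k)\operatorname{Ent}g\le\mathbb E\operatorname{Ent}(g|X)+\mathbb E\operatorname{Ent}(g|Y). \tag{29}$$

Suppose the interval has $m$ sites, with $m$ large. Place $k=\lfloor\sqrt m/2\rfloor$ disjoint gaps of length $k$ in its middle third. For each gap, the two terms on the right of inequality 29 concern conditioned intervals of at most $3m/4$ sites, which overlap only in the gap. Average over the $k$ gaps. The tensorization constant of the interval is then at most $(1+1/k)/(1-2\delta_k)$ times the largest constant of these shorter intervals.

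The lengths decrease geometrically, so the product of these factors is bounded in terms of $Q$. The recursion ends at intervals of at most $m_0(Q)$ sites. On such an interval, the largest and smallest values of the density have ratio at most $Q^{m_0}$. Comparison with the uniform product law, using $\operatorname{Ent}g=\inf_{c>0}\mathbb E[g\log(g/c)-g+c]$, bounds its constant by $Q^{m_0}$. □
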